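# Protection to all orders of GKP qubits and gates at a fixed photon number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a Lindblad master equation that stabilizes a Gottesman-Kitaev-Preskill (GKP) qubit with fewer than 29 photons on average. Each of its two Lindblad operators is a trigonometric polynomial in one quadrature and is affine in the other. Keeping these operators fixed, we add any Markovian noise of small strength $\kappa$ that is polynomial of degree $d$ in the quadratures. For a qubit initially encoded in the stabilized states, we prove that the logical error per unit time is at most $C\exp(-c\kappa^{-2/(5d)})$. Photon loss, dephasing and Kerr effects are thus corrected to all orders by one dissipation, at one energy. Under independent noise, a bound of the same form with a smaller exponent holds per gate for universal circuits on encoded inputs, with one oscillator per qubit. For quadrature noise we find the exact exponent, and we give for every $\nu<1$ a variant of bounded energy whose decoherence rate is $O(\exp(-\kappa^{-\nu}))$.

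## Introduction

Quantum error correction usually buys accuracy with size. A code of given distance corrects noise up to a given order in its strength, and higher orders require more physical qubits. In bosonic encodings, the photon number plays the role of the size. For the GKP code [1], whose ideal states have infinite energy, the usual regularization leaves neighbouring peaks with an overlap that can only be reduced by adding photons.

Stabilization of finite-energy GKP states by engineered dissipation was proposed in [2, 3], and a circuit implementation was given in [4]. In [5], Sellem, Robin, Campagne-Ibarcq and Rouchon analyzed the dissipators of [4]. They showed that periodic observables follow a classical diffusion on a torus, and deduced the decoherence rate under quadrature noise. This rate stays positive when the noise strength $\kappa$ vanishes, so the energy must diverge for the rate to tend to zero. They treated photon loss, detuning, dephasing and Kerr effects numerically. They also asked for a rigorous analysis and for an extension to several qubits with logical gates.

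In [6], Robin, Rouchon and Sellem studied a variant with two dissipators. Its diffusion degenerates at the edge of the lattice cell, where the invariant weight vanishes like a power, and their simulations with photon loss fit a power law in $\kappa$. In [7, 8], the authors obtained Arrhenius laws for GKP qubits coupled to thermal baths, in regimes where the grid states approach the ideal ones. In [9], the authors achieved autonomous correction and gates of any prescribed order for finite-dimensional codes satisfying the Knill-Laflamme conditions to that order. Their jump operators depend on the order.

Here we show that the energy need not limit the order of protection. We use the reduction of [5] to design a diffusion that confines the state strictly inside the lattice cell, with a density vanishing to infinite order at the edge of its support. The resulting steady states have finite photon-number moments of all orders. Starting from them, any weak polynomial noise causes logical errors at a rate that is stretched-exponentially small in $1/\kappa$, both in storage and during gates. To our knowledge, no earlier work obtains protection to all orders from a fixed dissipation at a fixed energy.

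Several ingredients are known. We use the Zak subsystem decomposition [10, 11], in which the quadratures reach the qubit only through the boundary of the cell [8]. That moments can miss modular information goes back to [12], and the use of bounded shifts for fault tolerance to [1, 13]. The proofs borrow the representation of quantum semigroups by classical diffusions [14], couplings with Lyapunov weights [15], and the optimal truncation of perturbation series [16]. The main new estimate is an exponential relaxation of the full density operator in analytic norms (Proposition 7).

Sec. 1 introduces the model and Sec. 2 its steady states. Sec. 3 contains the bounds on decoherence and Sec. 4 treats gates. Sec. 5 lists the limitations. Proofs are given in the appendices.

## 1 Lindblad master equation

On $\mathcal H=L^2(\mathbb R)$, let $[q,p]=i$, $a=(q+ip)/\sqrt2$ and $N=a^\dagger a$. Set $\eta=2\sqrt\pi$, fix $\epsilon>0$ and write $h=\epsilon\eta$. With $g=\cos^3$ and $\{\cdot,\cdot\}$ the anticommutator, define

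$$
M_1=\sin(\eta q)+\tfrac{i\epsilon}2\{g(\eta q),p\},\qquad M_2=\sin(\eta p)-\tfrac{i\epsilon}2\{g(\eta p),q\}.\tag{1}
$$

We study

$$
\frac{d}{dt}\rho=\mathcal L\rho=\mathcal D[M_1]\rho+\mathcal D[M_2]\rho+\kappa\,\mathcal L_{\rm noise}\rho,\tag{2}
$$

where $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$.

**Noise.** Let $\mathfrak A_n$ be the span of the operators $e^{i\eta(jq+kp)}q^lp^m$ with $j,k\in\mathbb Z$ and $l+m\le n$. We assume that $\mathcal L$ has Lindblad form, with a Hamiltonian and finitely many jump operators in $\bigcup_n\mathfrak A_n$. The noise has *degree* $d\ge1$ if $\mathcal L_{\rm noise}$ is a linear combination of finitely many fixed maps $\rho\mapsto A\rho B$, with $A\in\mathfrak A_n$ and $B\in\mathfrak A_{d-n}$. The coefficients may be bounded functions of $\kappa$.

Photon loss $\mathcal D[a]$, quadrature noise $\mathcal D[q]+\mathcal D[p]$ and a detuning Hamiltonian $\pm N$ have degree 2. Dephasing $\mathcal D[N]$ and a Kerr Hamiltonian $\pm N^2$ have degree 4. We call a fixed nonnegative combination of these five processes a *standard* noise. A miscalibration $M_j\to M_j+\kappa E_j$ with $E_j\in\mathfrak A_1$ is also a noise of degree 2.

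**Solutions.** An operator is *smooth* if its integral kernel is a Schwartz function. An *evolution* for $\mathcal L$ is a strongly continuous family $(\mathcal T_t)$ of completely positive, trace-nonincreasing maps such that $\mathcal T_t\rho=\rho+\int_0^t\mathcal T_u\mathcal L\rho\,du$ for smooth $\rho$. Our results hold for every evolution, so uniqueness is not needed for general noise.

**Lemma 1.** *Let $\mathcal L$ be a Lindblad generator on finitely many oscillators, with finitely many jump operators. Assume that these, their adjoints and the Hamiltonian act continuously on Schwartz functions.*

*(i) An evolution exists. For every evolution and every $C^1$ curve $\tilde\rho_t$ in the space of smooth operators,*

$$
\|\mathcal T_t\tilde\rho_0-\tilde\rho_t\|_1\le\int_0^t\big\|\tfrac{d}{du}\tilde\rho_u-\mathcal L\tilde\rho_u\big\|_1du.\tag{3}
$$

*(ii) For Eq. (2) with a standard noise, and for Eq. (9) below, the evolution is unique and preserves the trace. Smooth initial states give $C^1$ curves of smooth states that solve the equation.*

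**Logical qubit.** For $\mu\in\{0,1\}$ and $|u|,|v|<\sqrt\pi/2$, the Zak transform is

$$
\Psi_\mu(u,v)=\pi^{-1/4}\sum_{n\in\mu+2\mathbb Z}e^{-in\sqrt\pi v}\,\psi(u+n\sqrt\pi).
$$

In the variables $(\theta_1,\theta_2)=(\eta u,\eta v)$, it identifies $\mathcal H$ with $\mathbb C^2\otimes L^2((-\pi,\pi)^2)$. The first factor is the qubit and the second is the *gauge* factor. The operators $Z=\operatorname{Sign}\cos(\sqrt\pi q)$ and $X=\operatorname{Sign}\cos(\sqrt\pi p)$ become Pauli matrices on the first factor. The encoding map $\mathcal E$ of [5] is therefore the partial trace over the gauge factor.

Let $Q=[-\pi/2,\pi/2]^2$ and $\mathcal H_Q=\mathbb C^2\otimes L^2(Q)$. A $C^\infty$ function $\Psi$ supported in $Q$ is the Zak transform of a Schwartz function, because its Fourier coefficients in $v$ decrease rapidly. On such functions,

$$
e^{i\eta q}=e^{i\theta_1},\quad e^{i\eta p}=e^{i\theta_2},\quad ip=\eta\,\partial_{\theta_1},\quad -iq=\eta\Big(\partial_{\theta_2}-\frac{i\theta_1}{4\pi}\Big).\tag{4}
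$$

Every element of $\mathfrak A_n$ thus acts on them through the gauge factor alone.

**Regular states.** Define the normalized function

$$
\Omega(\theta)\propto\prod_{j=1,2}(\cos\theta_j)^{-3/2}\exp\Big(-\frac{\tan^2\theta_j}{2h}\Big)
$$

on $Q$, extended by zero, and the coordinate $x(\theta)=\int_0^\theta\cos^{-3}$. For a function $r$ on $\mathbb R^4$, let $\sigma[r]$ be the gauge operator with kernel

$$
\Omega(\theta)\,\Omega(\theta')\;r\big(x(\theta_1),x(\theta_2),x(\theta_1'),x(\theta_2')\big).
$$

For $0\le s\le1$, let $\mathcal B_s$ be the Banach space of holomorphic functions on the tube $\{\mathbf z\in\mathbb C^4:|\operatorname{Im}z_i|<(2-s)\delta\}$ with finite norm

$$
|r|_s=\sup\frac{|r|}{w_s},\qquad w_s(\mathbf z)=\exp\Big(\frac{1+s}{8h}\max_i|\operatorname{Re}z_i|\Big).
$$

Here $\delta>0$ is an absolute constant fixed in Appendix B. A gauge state is *regular* if it equals $\sigma[r]$ with $r\in\mathcal B_0$. An example is $|\Omega\rangle\langle\Omega|=\sigma[1]$.

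Below, $C,c,\gamma$ are positive constants that may change from line to line. They depend on the fixed parameters of the equation, and never on $\kappa$ or $t$.

## 2 Stability analysis

**Theorem 2.** *Let $\kappa=0$ and $h>0$. There is a regular state $\sigma_*$ such that, for every state $\rho_0$ supported in $\mathcal H_Q$, the solution of Eq. (2) satisfies $\mathcal E(\rho_t)=\mathcal E(\rho_0)$ and*

$$
\|\rho_t-\mathcal E(\rho_0)\otimes\sigma_*\|_1\longrightarrow0 .
$$

*The energy $\bar n=\operatorname{Tr}(N\,\rho_L\otimes\sigma_*)$ is finite and independent of the qubit state $\rho_L$. For $h=1/3$, we have $\bar n<29$.*

The proof is in Appendix B. The choice $h=1/3$ means $\epsilon\approx0.094$, close to the value simulated in [5].

Other states can be moved toward $\mathcal H_Q$ by the Hamiltonian

$$
H_c=\tfrac12\{\sin(\eta p),q\}-\tfrac12\{\sin(\eta q),p\}.\tag{5}
$$

It transports Zak wave functions along $\dot\theta_j=-\eta\sin\theta_j$, a flow that preserves the open cell and attracts all its points to the origin. Without noise, it brings any state arbitrarily close to $\mathcal H_Q$ and leaves $\mathcal E(\rho)$ unchanged.

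By Eq. (4), no polynomial in $q,p$ distinguishes the states $\rho_L\otimes\sigma_*$ from one another. This is impossible with a Gaussian envelope. Indeed, if $\operatorname{Tr}(e^{c\sqrt N}\rho)<\infty$, all quadratures have exponential moments, and $\rho$ is determined by its polynomial moments.

## 3 Explicit decoherence rates

The following is our main result.

**Theorem 3 (General noise).** *Fix $h>0$ and a noise of degree $d$, and set $\alpha=2/(5d)$. Let $\rho_L$ be a qubit state, $\sigma[r]$ a regular state and $\rho_t=\mathcal T_t(\rho_L\otimes\sigma[r])$. For all sufficiently small $\kappa>0$ and all $t\ge0$,*

$$
\|\mathcal E(\rho_t)-\rho_L\|_1\le C|r|_0\;t\,e^{-c\kappa^{-\alpha}},\tag{6}
$$

$$
\|\rho_t-\rho_L\otimes\sigma_*\|_1\le C|r|_0\big(e^{-\gamma t}+\kappa+t\,e^{-c\kappa^{-\alpha}}\big).\tag{7}
$$

*If the noise is standard and $h\le1/3$, then moreover, with $C_r$ depending also on $r$,*

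$$
|\operatorname{Tr}(N\rho_t)-\bar n|\le C_r(e^{-\gamma t}+\kappa)\qquad\text{for }t\le e^{c\kappa^{-\alpha}/6}.\tag{8}
$$

The proof is in Appendix C. It shows that every term of the expansion of $\rho_t$ in powers of $\kappa$ has the form $\rho_L\otimes\sigma_j(t)$, with $\sigma_j(t)$ bounded uniformly in time. The bounds grow like $j^{j/\alpha}$, and we stop the expansion at an order proportional to $\kappa^{-\alpha}$.

We obtain $\alpha=1/5$ for photon loss and $\alpha=1/10$ for dephasing and Kerr effects. Take $h=1/3$, a standard noise and the initial state $\rho_L\otimes\sigma_*$. For small $\kappa$, the mean photon number then stays below 29, and the qubit is preserved, for a time exceeding every power of $1/\kappa$.

For quadrature noise, the method of [5] gives the exact exponent. We treat at the same time two variants that are better adapted to this noise. Let $g$ in Eq. (1) be an even real trigonometric polynomial and let $b$ be an odd one. Consider

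$$
\frac d{dt}\rho=-i[H_b,\rho]+\mathcal D[M_1]\rho+\mathcal D[M_2]\rho+\kappa(\mathcal D[q]+\mathcal D[p])\rho,\tag{9}
$$

with $H_b=\frac\epsilon2\big(\{b(\eta p),q\}-\{b(\eta q),p\}\big)$. We show in Appendix D that the law of $\eta q$ modulo $4\pi$ follows the diffusion generated by

$$
\mathcal G=\tfrac{h^2}2(g\,\partial_\theta)^2-h(g\sin\theta+b)\,\partial_\theta+2\pi\kappa\,\partial_\theta^2 .\tag{10}
$$

The decoherence rate $\Gamma_\kappa$ is the smallest eigenvalue of $-\mathcal G$ on functions with $f(\theta+2\pi)=-f(\theta)$. The function $\operatorname{Sign}\cos(\theta/2)$ that defines $Z$ is of this kind.

**Theorem 4 (Quadrature noise).** *In each of the following cases, $c\kappa e^{-B_\kappa}\le\Gamma_\kappa\le C\kappa^{-1}e^{-B_\kappa}$ for small $\kappa$, with the stated equivalent as $\kappa\to0$.*

*(a) For $g=\cos^3$ and $b=0$: $\;B_\kappa\sim\frac{2\pi}{3\sqrt3}(4\pi h\kappa)^{-1/3}$.*

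*(b) For $g=\cos$ and $b=\lambda\sin$, with $0<\lambda<1-h$: $\;B_\kappa\sim\lambda\sqrt{\pi/\kappa}$.*

*(c) For $g=\cos^k$ with $k$ odd and $b=\lambda(1+\cos)\sin$, with $\lambda>0$ and then $h$ chosen small enough: $\;B_\kappa\sim c\,\kappa^{-1+1/(2k)}$.*

*If $\rho_0$ is a smooth state whose position lies within $\sqrt\pi/8$ of $\sqrt\pi\mathbb Z$, then*

$$
|\operatorname{Tr}Z(\rho_t-\rho_0)|\le C\kappa^{-1}(1+t)\,e^{-B_\kappa}.
$$

*The same holds for $X$, with momentum in place of position. In cases (b) and (c), every smooth state satisfies $\operatorname{Tr}(N\rho_t)\le e^{-\gamma t}\operatorname{Tr}(N\rho_0)+C$ for all $t\ge0$ and $\kappa\le1$.*

Case (a) shows that a stretched exponential is the true behaviour of Eq. (2) under this noise. For comparison, the exponent found in [5] is at most $\sqrt{2/(\pi\kappa)}$, and attaining it requires $\epsilon$ of order $\sqrt\kappa$. Case (b) exceeds it at bounded energy as soon as $\lambda>\sqrt2/\pi$, and uses only first harmonics. Case (c) replaces $\kappa^{-1/2}$ by a power arbitrarily close to $\kappa^{-1}$.

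## 4 Logical gates

We return to $g=\cos^3$ and use one oscillator per qubit. Each layer of a circuit lasts a time $\kappa^{-\alpha}$, and an idle layer is inserted at the beginning. The gates of a layer act on disjoint qubits, as follows.

- **Hadamard, phase and controlled-$Z$ gates.** Switch off the dissipators of the oscillators involved. Apply $H_c$ to each of them for a time $1/2$. Then apply, for a unit time, the Hamiltonian $\frac\pi2N$, $-\frac12q^2$ or $-q_1q_2$, respectively. Restore the dissipators.
- **The gate $T=e^{-i\pi Z/8}$.** Add the Hamiltonian $\frac\pi8f_T(q)$ to Eq. (2) for a unit time. Here $f_T$ is a fixed smooth $2\sqrt\pi$-periodic function equal to $(-1)^j$ where $|q-j\sqrt\pi|\le\sqrt\pi/4$.

During the rest of the layer, the oscillators follow Eq. (2). None of these Hamiltonians depends on $\kappa$.

**Theorem 5.** *Fix $h>0$ and a Lindblad generator $\mathcal L_{\rm noise}$ of degree $d$ whose operators are polynomials in $q,p$. Let it act at all times, independently on each oscillator, with a sufficiently small strength $\kappa$. Run a circuit $U_L$ with $n$ qubits and $D\ge1$ layers on the input $\rho_L\otimes\sigma_*^{\otimes n}$, where $\rho_L$ is any $n$-qubit state. Then*

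$$
\|\mathcal E^{\otimes n}(\rho_{\rm out})-U_L\rho_LU_L^\dagger\|_1\le\Delta:=C\,nD\,\exp\big(-c\kappa^{-2\alpha/5}\big).
$$

*At any time, each oscillator contains more than $j\ge1$ photons with probability at most $Cj^{-2}+\Delta$. The constants do not depend on the circuit or on $\rho_L$.*

The proof is in Appendix E. A circuit of size $nD$ therefore only needs a noise strength inverse polylogarithmic in $nD$. It needs no concatenation, no intermediate measurement and no increase in the energy of the code.

## 5 Conclusion

A fixed modular dissipation, acting on an oscillator with a fixed mean photon number, corrects every weak polynomial noise to all orders. Under independent noise, the protection extends to a universal set of gates.

Several questions remain open. Theorems 3 and 5 assume encoded inputs, and we have not shown how to prepare these with the same accuracy in the presence of noise. The lattice constant $\eta$ and the amplitude of the $T$ gate are assumed exact. We have not evaluated the constants $C$ and $c$, and we do not expect $\alpha$ to be optimal. Finally, Eq. (1) contains the third harmonic of the stabilizers, for which the circuit of [4] would have to be extended.

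## A Proof of Lemma 1

**(i)** Let $\Pi_n$ project on at most $n$ photons and let $\mathcal P_n\rho=\Pi_n\rho\Pi_n$. The maps $\mathcal T^n_t=e^{t\mathcal P_n\mathcal L\mathcal P_n}\mathcal P_n$ are completely positive. Denote the jump operators by $L_k$. For $\rho=\mathcal P_n\rho\ge0$ and $f\ge0$,

$$
\operatorname{Tr}\big(f(N)(\mathcal L-\mathcal P_n\mathcal L)\rho\big)=\sum_k\operatorname{Tr}\big(f(N)(1-\Pi_n)L_k\rho L_k^\dagger\big)\ge0.\tag{11}
$$

Taking $f=1$ shows that $\mathcal T^n_t$ does not increase the trace, so it contracts the trace norm.

For smooth $\rho$, we have $\mathcal T_t^n\rho=\mathcal P_n\rho+\int_0^t\mathcal T_u^n\mathcal L\mathcal P_n\rho\,du$ and $\mathcal L\mathcal P_n\rho\to\mathcal L\rho$. These curves are therefore uniformly Lipschitz. A diagonal argument gives a subsequence along which $\mathcal T_t^n\rho$ converges against compact operators, for all $t$ and all trace-class $\rho$. Complete positivity, the norm bounds and the integral identity pass to the limit, which is an evolution.

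Eq. (3) follows by differentiating $u\mapsto\mathcal T_{t-u}\tilde\rho_u$.

**(ii)** Write $M_1=f+\epsilon A$, with $f=\sin(\eta q)$ and $A=\frac i2\{g(\eta q),p\}=-A^\dagger$. Then

$$
\mathcal D^*[M_1]O=-\tfrac12[f,[f,O]]+\tfrac\epsilon2\big(\{A,[f,O]\}-\{f,[A,O]\}\big)+\tfrac{\epsilon^2}2[A,[A,O]].\tag{12}
$$

Since $e^{i\eta q}$ and $e^{i\eta p}$ commute, $[\mathfrak A_m,\mathfrak A_n]\subset\mathfrak A_{m+n-1}$. Hence $\mathcal D^*[M_1]$ and $i[H_b,\cdot]$ preserve $\mathfrak A_n$. So does $\mathcal D^*[M_2]$, because the Fourier rotation $(q,p)\mapsto(p,-q)$ maps $(M_1,M_2)$ to $(M_2,-M_1)$. Loss and quadrature noise also preserve the degree of polynomials, and the other standard processes annihilate functions of $N$.

It follows that $\mathcal L^*((N+1)^j)\in\mathfrak A_{2j}$, so this operator is at most $C_j(N+1)^j$. By Eq. (11) and Grönwall's lemma, all moments of $\mathcal T_t^n\rho$ are bounded on bounded time intervals, uniformly in $n$, when $\rho$ is a smooth state. By positivity, the Fock matrix elements then decrease rapidly, uniformly in $n$.

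The subsequence thus converges in the Schwartz topology to a trace-preserving solution. By Eq. (3), every evolution agrees with this solution. Density of smooth states gives uniqueness. ∎

For later use, let $O$ be a polynomial of degree $n$ in $q,p$ and let $E=p\,\partial_p$. On leading terms, $[A,\cdot]$ acts as $\eta(g\partial_\theta-g'E)$ and $[f,\cdot]$ as $i\eta\cos\theta\,\partial_p$, where $\theta=\eta q$. Eq. (12) then gives, modulo $\mathfrak A_{n-1}$,

$$
\mathcal D^*[M_1]O\equiv\Big(-hW E+\tfrac{h^2}2\big(g'^2E^2-gg''E\big)\Big)O,\qquad W=g\cos\theta-g'\sin\theta.\tag{13}
$$

## B Proof of Theorem 2

### B.1 The analytic norms

Let $\vartheta:\mathbb R\to(-\pi/2,\pi/2)$ be the inverse of $x(\theta)$, and set $F=\sin\vartheta$, $\chi=\cos\vartheta$. Then

$$
\vartheta'=\chi^3,\qquad F'=\chi^4,\qquad \chi'=-F\chi^3,\qquad(\chi^{-2})'=2F.
$$

In particular, $\chi(x)$ is comparable to $(1+|x|)^{-1/2}$.

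Apply the Cauchy existence theorem to $\vartheta'=\cos^3\vartheta$ at each real point. It extends $\vartheta$ to a bounded holomorphic function on a strip. The equation for $\chi$ gives $\chi(z)=\chi(\operatorname{Re}z)e^{O(|\operatorname{Im}z|)}$ there. We fix $\delta$ so small that

$$
\operatorname{Re}F'(z)\ge\tfrac12\chi(\operatorname{Re}z)^4\qquad\text{for }|\operatorname{Im}z|\le2\delta.\tag{14}
$$

In this strip, $F(z)\to\pm1$ uniformly as $\operatorname{Re}z\to\pm\infty$.

In the coordinates $x$, the probability measure $\varpi=\Omega^2d\theta$ is a product of two densities proportional to $\exp(-\frac2h\int_0^xF)$. We write

$$
\tau(r)=\operatorname{Tr}\sigma[r]=\int_{\mathbb R^2} r(\mathbf x,\mathbf x)\,\varpi(d\mathbf x).
$$

**Lemma 6.** *(a) For $r\in\mathcal B_1$, the kernel of $\sigma[r]$ is $C^\infty$ on the whole cell, and for every multi-index $\beta$,*

$$
\|\partial^\beta\sigma[r]\|_\infty\le C^{|\beta|+1}|\beta|!^{5/2}\,|r|_1.
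$$

*Consequently, $r\mapsto\rho_L\otimes\sigma[r]$ is continuous into the smooth operators, and $\|\sigma[r]\|_1\le C|r|_1$.*

*(b) Multiplication of $\rho_L\otimes\sigma[r]$, on either side, by a fixed element of $\mathfrak A_n$ changes only $r$. For $0\le s<s'\le1$, it maps $\mathcal B_s$ to $\mathcal B_{s'}$ with norm at most $C(s'-s)^{-5n/2}$.*

*Proof.* (a) Take a point in the interior of $Q\times Q$, and let $\chi_0$ be the smallest cosine of its four coordinates. The polydisc of radius $c\chi_0^3$ around it is mapped by $x$ into a polydisc of radius $\delta$. There, the decay of $\Omega$ dominates $w_1$, and the kernel is at most $C|r|_1e^{-c/\chi_0^2}$. Now use Cauchy's estimates and $\chi_0^{-3n}e^{-c/\chi_0^2}\le C^nn!^{3/2}$. All derivatives tend to zero at the boundary.

(b) By Eq. (4), left multiplication by $ip/\eta$ acts on $r$ as

$$
\chi^{-3}\partial_{z_1}+\tfrac32F\chi^{-1}-h^{-1}F\chi^{-3},
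$$

with coefficients evaluated at $z_1$. The derivative costs $C(s'-s)^{-1}$ by Cauchy's estimate. The coefficients are $O((1+|z_1|)^{3/2})$, which the larger weight absorbs at a cost $C(s'-s)^{-3/2}$. The operator $q$ has the same form in $z_2$, plus a bounded multiple of $\vartheta(z_1)$. The operators $e^{\pm i\eta q}$ and $e^{\pm i\eta p}$ are bounded multipliers. Right multiplications are symmetric, and products are handled by subdividing $[s,s']$. ∎

### B.2 Relaxation

Define

$$
D_1=\partial_{z_1},\quad D_2=\partial_{z_2}-\tfrac i{4\pi}\vartheta(z_1)\vartheta'(z_2),\quad D_3=\partial_{z_3},\quad D_4=\partial_{z_4}+\tfrac i{4\pi}\vartheta(z_3)\vartheta'(z_4).
$$

For $j=1,2$, Eq. (4) gives

$$
M_j(\Omega\phi)=\Omega\,hD_j\phi,\qquad M_j^\dagger(\Omega\phi)=\Omega\,(2F(z_j)-hD_j)\phi.
$$

Hence $\mathcal D[M_1]+\mathcal D[M_2]$ maps $\rho_L\otimes\sigma[r]$ to $\rho_L\otimes\sigma[\mathcal Kr]$, where

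$$
\mathcal K=\tfrac{h^2}2\big((D_1+D_3)^2+(D_2+D_4)^2\big)-h\sum_{i=1}^4F(z_i)D_i.
$$

Let each coordinate of $\mathbf z_t$ solve

$$
dz_t=-hF(z_t)\,dt+h\,dB_t.\tag{15}
$$

Coordinates 1 and 3 share one real Brownian motion, and coordinates 2 and 4 share an independent one. Set

$$
S_t(z_1,z_2)=\frac1{4\pi}\int_0^t\vartheta(z_{1,u})\,d\vartheta(z_{2,u}),\qquad\Phi_t=e^{-iS_t(z_1,z_2)+iS_t(z_3,z_4)},
$$

$$
P_tr(\mathbf z)=\mathbb E[\Phi_t\,r(\mathbf z_t)].
$$

The Itô and Stratonovich versions of $S_t$ agree, by independence.

**Proposition 7.** *The maps $P_t$ form a semigroup on $\mathcal B_s$ that preserves $\tau$. Uniformly in $s\in[0,1]$,*

$$
|P_tr|_s\le C|r|_s,\qquad\text{and}\qquad|P_tr|_s\le Ce^{-\gamma t}|r|_s\quad\text{if }\tau(r)=0.
$$

*For $r\in\mathcal B_s$ and $s'>s$, the curve $P_tr$ is $C^1$ in $\mathcal B_{s'}$, with derivative $\mathcal KP_tr$.*

*Proof.* **Step 1: imaginary parts.** The noise in Eq. (15) is real, so Eq. (14) gives

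$$
\tfrac d{dt}|\operatorname{Im}z_t|\le-\tfrac h2\chi(\operatorname{Re}z_t)^4|\operatorname{Im}z_t|.
$$

Every tube is therefore invariant, and on every path

$$
\int_0^\infty|\operatorname{Im}z_t|\,\chi(\operatorname{Re}z_t)^4\,dt\le4\delta/h.\tag{16}
$$

**Step 2: the phase.** Itô's formula gives

$$
d\vartheta(z_t)=h\chi^3\,dB_t-\big(hF\chi^3+\tfrac32h^2F\chi^5\big)dt.
$$

Both coefficients are real on $\mathbb R$ and have derivatives $O(\chi^4)$. Their imaginary parts are thus at most $C|\operatorname{Im}z|\chi(\operatorname{Re}z)^4$. By Eq. (16), the total variation of the drift of $\operatorname{Im}\vartheta(z_t)$ on $[0,\infty)$ is bounded by a deterministic constant. So is its quadratic variation.

Write $\vartheta_j=\vartheta(z_{j,u})$. Integration by parts yields

$$
4\pi\operatorname{Im}S_t=\int_0^t\operatorname{Re}\vartheta_1\,d\operatorname{Im}\vartheta_2-\int_0^t\operatorname{Re}\vartheta_2\,d\operatorname{Im}\vartheta_1+\big[\operatorname{Im}\vartheta_1\operatorname{Re}\vartheta_2\big]_0^t.
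$$

Since $\vartheta$ is bounded, this is a bounded term plus a continuous martingale of bounded quadratic variation. Every moment of $|\Phi_t|$ is therefore bounded, uniformly in $t$ and $\mathbf z$.

**Step 3: weights.** For $\frac1{16h}\le\omega\le\frac1h$, let $V_\omega(z)=\cosh(\omega\operatorname{Re}z)$. Its drift under Eq. (15) is

$$
-h\omega\operatorname{Re}F(z)\sinh(\omega\operatorname{Re}z)+\tfrac12h^2\omega^2V_\omega\le-\gamma V_\omega+C.
$$

Taking $\omega=(1+s)/(2h)$ gives

$$
\|w_s(\mathbf z_t)\|_{L^4}\le C\big(e^{-\gamma t}w_s(\mathbf z)+1\big).\tag{17}
$$

Together with Step 2, this proves $|P_tr|\le C|r|_sw_s$.

The flow is holomorphic in its initial point. The integral $S_t$ has bounded holomorphic integrands, so it has a holomorphic version. Morera's theorem now gives $P_tr\in\mathcal B_s$, and the Markov property gives the semigroup law. On the real diagonal $\Phi_t=1$, and $\varpi$ is invariant under Eq. (15). Hence $\tau$ is preserved.

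We have $d(\Phi_tr(\mathbf z_t))=\Phi_t\sum_iD_ir\circ dz_{i,t}$. Taking expectations gives $P_tr-r=\int_0^tP_u\mathcal Kr\,du$ on each smaller tube. This identity, applied also to $\mathcal Kr$ and to $P_tr$, proves the statement on derivatives.

**Step 4: synchronization.** Let $z_t,\tilde z_t$ solve Eq. (15) with the same noise, and put $\ell_t=|z_t-\tilde z_t|$. Integrating Eq. (14) along the segment between them gives

$$
\dot\ell\le-\tfrac h2\min\big(\chi(\operatorname{Re}z),\chi(\operatorname{Re}\tilde z)\big)^4\ell.
$$

Let $V=V_\omega(z)+V_\omega(\tilde z)$ with $\omega=1/(16h)$. For some $R$, its drift is at most $-\gamma V+C\mathbf 1_{V\le R}$. On the set $\{V\le R\}$ we have $\dot\ell\le-c\ell$.

With $K=C/c$, the drift of $\ell(V+K)$ is therefore at most $-\gamma\ell V\le-\gamma'\ell(V+K)$ for some $\gamma'>0$. Applying this to each coordinate, we obtain

$$
\mathbb E|\mathbf z_t-\tilde{\mathbf z}_t|\le Ce^{-\gamma t}\bar w,\qquad\bar w=w_s(\mathbf z)+w_s(\tilde{\mathbf z}).\tag{18}
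$$

**Step 5: decay.** Let $\tilde{\mathbf z}$ be real. Cauchy's estimate gives

$$
|r(\mathbf z)-r(\tilde{\mathbf z})|\le C|r|_s\,\bar w\,\min(1,|\mathbf z-\tilde{\mathbf z}|).
$$

By Hölder's inequality and Eqs. (17)–(18),

$$
\|r(\mathbf z_t)-r(\tilde{\mathbf z}_t)\|_{L^2}\le C|r|_s(e^{-\gamma t}\bar w+1)\min(1,e^{-\gamma t}\bar w)^{1/4}\le C|r|_se^{-\gamma t/4}\bar w.\tag{19}
$$

Assume $\tau(r)=0$. Take $\mathbf z=(\mathbf x,\mathbf x)$ and $\tilde{\mathbf z}=(\mathbf y,\mathbf y)$ real, and integrate Eq. (19) over $\mathbf y$ with law $\varpi$. By invariance of $\varpi$, and after renaming $\gamma$,

$$
|P_tr(\mathbf x,\mathbf x)|\le Ce^{-\gamma t}|r|_s\,w_s(\mathbf x,\mathbf x).\tag{20}
$$

For general $\mathbf z$, take $\tilde{\mathbf z}=0$, whose trajectory stays on the real diagonal. By Step 2,

$$
|P_{2t}r(\mathbf z)|\le C\|P_tr(\mathbf z_t)-P_tr(\tilde{\mathbf z}_t)\|_{L^2}+C\|P_tr(\tilde{\mathbf z}_t)\|_{L^2}.
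$$

Apply Eq. (19), with $P_tr$ in place of $r$, to the first term. Apply Eqs. (20) and (17) to the second. Both are at most $Ce^{-\gamma t}|r|_sw_s(\mathbf z)$. ∎

### B.3 Steady state and energy

Since $P_{t+u}1-P_t1=P_t(P_u1-1)$, the curve $P_t1$ converges in $\mathcal B_0$ to a fixed point $r_*$ with $\tau(r_*)=1$. Then $P_tr\to\tau(r)r_*$ for every $r\in\mathcal B_0$. By Eq. (3),

$$
\mathcal T_t(\rho_L\otimes\sigma[r])=\rho_L\otimes\sigma[P_tr].
$$

Thus $\sigma_*=\sigma[r_*]$ is a state. The operators $\rho_L\otimes\sigma[e^{i\xi\cdot\mathbf z}]$, $\xi\in\mathbb R^4$, span a dense subspace of the trace class on $\mathcal H_Q$. Contractivity gives the conservation and convergence statements. By Lemma 6, $\bar n$ is finite and independent of $\rho_L$.

The Fourier rotation preserves the noiseless equation, the space $\mathcal H_Q$ and the maximally mixed logical state. It therefore fixes $\frac12\mathbf 1\otimes\sigma_*$, and $\bar n=\operatorname{Tr}(p^2\sigma_*)-\frac12$.

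The state $\sigma[P_t1]$ is the average of the pure states $\Omega e^{-iS_t}$. Hence

$$
\operatorname{Tr}(p^2\sigma[P_t1])=4\pi\|\partial_{\theta_1}\Omega\|^2+\frac1{4\pi}\mathbb E_\varpi\Big(\int_0^tJ_u\,d\vartheta(z_{2,u})\Big)^2,\tag{21}
$$

where

$$
J_u=\frac{\partial\vartheta(z_{1,u})}{\partial\theta_1}=\frac{\chi(z_{1,u})^3}{\chi(z_{1,0})^3}\exp\Big(-h\int_0^u\chi(z_{1,v})^4dv\Big).
$$

Since $\chi^6\le\chi^4$, we have $\int_0^\infty J_u^2\,du\le\chi(z_{1,0})^{-6}/(2h)$.

The process $z_{2,u}$ is stationary, reversible and independent of $J$. By the Lyons-Zheng decomposition [17], the increments of $\vartheta(z_{2,u})$ are half the difference of those of a forward and a backward martingale. Each has quadratic variation rate at most $h^2$. Conditioning on $J$, the Itô isometry bounds the last term of Eq. (21) by $\frac h{8\pi}\mathbb E_\varpi\chi^{-6}$.

For $h=1/3$, the variable $\zeta=\tan\theta_1$ has density proportional to $\sqrt{1+\zeta^2}\,e^{-3\zeta^2}$. Integration by parts gives $5\,\mathbb E\zeta^{2j+2}\le(2j+1)\mathbb E\zeta^{2j}$. The moments of order 2, 4 and 6 are thus at most $1/5$, $3/25$ and $3/25$. Therefore

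$$
\|\partial_{\theta_1}\Omega\|^2=-\tfrac12\mathbb E\,\partial_{\theta_1}^2\log\Omega=\tfrac12\mathbb E\big[(1+\zeta^2)(\tfrac32+9\zeta^2)\big]\le2.34,
$$

and $\mathbb E\chi^{-6}=\mathbb E(1+\zeta^2)^3\le2.08$. Letting $t\to\infty$ in Eq. (21) gives

$$
\bar n\le4\pi\cdot2.34+\frac{2.08}{24\pi}-\frac12<29.\qquad∎
$$

## C Proof of Theorem 3

**Expansion in $\kappa$.** For use in Appendix E, we first allow any $r\in\mathcal B_0$ and any matrix $\rho_L$ with $\|\rho_L\|_1\le1$. By Lemma 6, $\mathcal L_{\rm noise}(\rho_L\otimes\sigma[r])=\rho_L\otimes\sigma[\mathcal Nr]$, with

$$
|\mathcal Nr|_{s'}\le C(s'-s)^{-1/\alpha}|r|_s.
$$

Moreover $\tau(\mathcal Nr)=0$, because Lindblad generators map smooth operators to traceless ones. Define

$$
r_0(t)=P_tr,\qquad r_{j+1}(t)=\int_0^tP_{t-u}\mathcal Nr_j(u)\,du,
$$

$$
r_0^\infty=r_*,\qquad r_{j+1}^\infty=\int_0^\infty P_u\mathcal Nr_j^\infty\,du.
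$$

The integrands have zero trace, so Proposition 7 gives

$$
\sup_t|r_{j+1}(t)|_{s'}\le C(s'-s)^{-1/\alpha}\sup_t|r_j(t)|_s.
$$

The same inequality holds for $r_j^\infty$. The differences $e_j(t)=r_j(t)-\tau(r)r_j^\infty$ satisfy

$$
e_{j+1}(t)=\int_0^tP_{t-u}\mathcal Ne_j(u)\,du-\tau(r)\int_t^\infty P_u\mathcal Nr_j^\infty\,du.
$$

They obey the analogous inequality with the weight $e^{\gamma t/2}$, with the additional term $|\tau(r)|\,|r_j^\infty|_s$ on the right.

To estimate the terms of order $j\ge1$, divide $[0,1/2]$ into $j$ equal intervals and use one interval at each step. For some constant $K$, we obtain $|r_j^\infty|_{1/2}\le(Kj^{1/\alpha})^j$ and

$$
|r_j(t)|_{1/2}+|\mathcal Nr_{j-1}(t)|_{1/2}+e^{\gamma t/2}|e_j(t)|_{1/2}\le(Kj^{1/\alpha})^j\,|r|_0.\tag{22}
$$

The bound on $r_j^\infty$ holds also for $\mathcal Nr_{j-1}^\infty$.

**Truncation.** Let $m=\lfloor(eK\kappa)^{-\alpha}\rfloor$ and

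$$
\tilde r(t)=\sum_{j<m}\kappa^jr_j(t),\qquad\tilde\rho_t=\rho_L\otimes\sigma[\tilde r(t)],\qquad\sigma_\kappa=\sum_{j<m}\kappa^j\sigma[r_j^\infty].
$$

The curve $\tilde r$ is $C^1$ in $\mathcal B_1$, starts at $r$, and satisfies

$$
(\partial_t-\mathcal K-\kappa\mathcal N)\,\tilde r=-\kappa^m\mathcal Nr_{m-1}.
$$

By Eq. (22), the right side has norm at most $e^{-m}|r|_0$. Eq. (3) and Lemma 6 then give

$$
\|\mathcal T_t(\rho_L\otimes\sigma[r])-\tilde\rho_t\|_1\le C|r|_0\,t\,e^{-c\kappa^{-\alpha}}.\tag{23}
$$

Since $\mathcal E(\tilde\rho_t)=\tau(r)\rho_L$, this proves Eq. (6).

For $1\le j<m$, we have $(\kappa Kj^{1/\alpha})^j\le\kappa Kj^{1/\alpha}e^{1-j}$. Summing over $j$,

$$
|\tilde r(t)-\tau(r)r_*|_{1/2}\le C|r|_0(e^{-\gamma t}+\kappa),\tag{24}
$$

which proves Eq. (7). The bounds on $e_j$ and $r_j^\infty$ give in the same way

$$
\|\mathcal T_t(\rho_L\otimes\sigma[r])-\tau(r)\,\rho_L\otimes\sigma_\kappa\|_1\le C|r|_0\big(e^{-\gamma t}+te^{-c\kappa^{-\alpha}}\big),\tag{25}
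$$

$$
\|\mathcal L(\rho_L\otimes\sigma_\kappa)\|_1\le Ce^{-c\kappa^{-\alpha}}.\tag{26}
$$

**Energy.** Apply Eq. (13) to $O=(q^2+p^2)^2$, for which $EO=4p^4+4p^2q^2$ and $E^2O=16p^4+8p^2q^2$ to leading order. The coefficients of $p^4$ and $p^2q^2$ are both at most $-4h\big(W-\frac h2(4g'^2-gg'')\big)$. For $g=\cos^3$ and $y=\sin^2\theta$,

$$
W-\tfrac h2(4g'^2-gg'')=(1-y)\Big(1+2y-\tfrac{3h}2(1-y)(1+9y)\Big).
$$

This is nonnegative for $h\le1/3$, since $9y^2-4y+1>0$. The same computation applies to $M_2$.

For a standard noise, $\mathcal L^*((N+1)^2)$ is therefore the sum of a nonpositive operator and an element of $\mathfrak A_3$. Set $Y(t)=\operatorname{Tr}((N+1)^2\rho_t)$. Lemma 1(ii) and the Cauchy-Schwarz inequality give $\dot Y\le CY^{3/4}$, so $Y(t)\le C_r(1+t)^4$.

For every $R>0$, splitting according to $N\le R$ or $N>R$ gives

$$
|\operatorname{Tr}N(\rho_t-\tilde\rho_t)|\le R\,\|\rho_t-\tilde\rho_t\|_1+R^{-1}\big(Y(t)+\|N^2\tilde\rho_t\|_1\big).
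$$

The last norm is bounded, by Eq. (24) and Lemma 6. Optimizing $R$ and using Eq. (23), we bound the left side by $C_r(1+t)^{5/2}e^{-c\kappa^{-\alpha}/2}$. This is at most $C_r\kappa$ on the stated time interval. Finally, Eq. (24) and Lemma 6 bound $|\operatorname{Tr}(N\tilde\rho_t)-\bar n|$, and Eq. (8) follows. ∎

## D Proof of Theorem 4

Let $\phi$ be smooth and $4\pi$-periodic. Then $\phi(\eta q)$ commutes with $q$ and with $e^{i\eta p}$. Using Eq. (12), we find $\mathcal L^*(\phi(\eta q))=(\mathcal G\phi)(\eta q)$. By Lemma 1(ii), the function

$$
u\mapsto\operatorname{Tr}\big((e^{(t-u)\mathcal G}\phi)(\eta q)\,\rho_u\big)
$$

is constant. This identifies the law of $\eta q$. The Fourier rotation gives the same result for $\eta p$.

**The eigenvalue.** Set

$$
\mathsf a=h^2g^2+4\pi\kappa,\qquad U(\theta)=\int_0^\theta\frac{2h(g\sin+b)}{\mathsf a},\qquad\mathsf m=\mathsf a^{-1/2}e^{-U},\qquad B_\kappa=\max U.
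$$

Then $\mathcal G\phi=(\mathsf{am}\phi')'/(2\mathsf m)$. In the three cases, $U$ has the form

$$
U(\theta)=\int_{\cos\theta}^1\frac{2h\,(y^k+b_1(y))}{h^2y^{2k}+4\pi\kappa}\,dy,
$$

with $k$ odd and $b_1=0$, $\lambda$ or $\lambda(1+y)$. Thus $U$ is even, $2\pi$-periodic and nonnegative, with $|U'|\le C/\kappa$. It is bounded on $[-\pi/4,\pi/4]$ uniformly in $\kappa$, and it attains its maximum at some $\theta_*\in[\pi/2,\pi]$.

The rate $\Gamma_\kappa$ is the minimum of $\int\mathsf{am}\phi'^2\big/\big(2\int\mathsf m\phi^2\big)$ over antiperiodic $\phi$. The lower bound follows from

$$
\mathsf{am}\ge c\kappa^{1/2}e^{-B_\kappa},\qquad\mathsf m\le C\kappa^{-1/2},\qquad\int\phi'^2\ge\tfrac14\int\phi^2.
$$

For the upper bound, take $\phi=\pm1$ except within distance $\kappa$ of $\theta_*+2\pi\mathbb Z$, where $\phi$ changes sign linearly.

To evaluate $B_\kappa$, substitute $y=(4\pi\kappa/h^2)^{1/(2k)}v$. In case (a), $\theta_*=\pi/2$ and $\int_0^\infty v^3(1+v^6)^{-1}dv=\pi/(3\sqrt3)$. In cases (b) and (c), the odd terms of the numerator contribute at a lower order, and

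$$
B_\kappa\sim2h\lambda\int_{\mathbb R}\frac{dy}{h^2y^{2k}+4\pi\kappa}.
$$

This gives the three equivalents.

**The logical coordinate.** The function

$$
V(\theta)=\int_0^\theta\frac{2}{(\mathsf{am})(\theta')}\int_0^{\theta'}\mathsf m(\theta'')\,d\theta''\,d\theta'
$$

is even, nonnegative and solves $\mathcal GV=1$. It satisfies $V\le C$ on $[-\pi/4,\pi/4]$ and $V(\pi)\ge c\kappa e^{B_\kappa}$. By optional stopping, a trajectory starting in $[-\pi/4,\pi/4]$ reaches $\pm\pi$ before time $t$ with probability at most $(C+t)/V(\pi)$. The sign of $\cos(\theta/2)$ does not change before then. Periodicity covers the other starting points.

**The energy.** Eq. (13), together with the contribution of $H_b$, gives modulo $\mathfrak A_1$

$$
\mathcal L^*N\equiv-h\big(p\,R(\eta q)\,p+q\,R(\eta p)\,q\big),\qquad R=W-b'-\tfrac h2(2g'^2-gg'').
$$

If $\min R>0$, then $\mathcal L^*N\le-\gamma N+C$ uniformly in $\kappa\le1$, and Lemma 1(ii) gives the claim.

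In case (b), $R=1-\lambda\cos\theta-\frac h2(1+\sin^2\theta)\ge1-\lambda-h$.

In case (c), $W=\cos^{k-1}\theta\,(\cos^2\theta+k\sin^2\theta)$ is positive except possibly at $\pm\pi/2$, where $-b'=\lambda$. Hence $W-b'>0$ everywhere for small $\lambda$, and then $R>0$ for small $h$. ∎

## E Proof of Theorem 5

Write $\Delta_0=C\exp(-c\kappa^{-2\alpha/5})$. Consider a gate $G$ on $k\le2$ qubits and a matrix $\rho_L$ with $\|\rho_L\|_1\le1$. We show that one layer maps $\rho_L\otimes\sigma_\kappa^{\otimes k}$ to $G\rho_LG^\dagger\otimes\sigma_\kappa^{\otimes k}$, up to $\Delta_0$ in trace norm.

For an idle qubit, this follows from Eqs. (26) and (3). The same argument covers $T$, because $f_T(q)$ equals $Z$ on $\mathcal H_Q$. We turn to the three other gates.

**Step 1: the noiseless gates.** Under $H_c$, the quantity $\tan(\theta_j/2)$ is multiplied by $e^{-\eta t}$. After a time $1/2$, the square $Q$ has been mapped into $\{|\theta_j|\le\pi/8\}$. On the gauge factor, this unitary is an analytic change of variables followed by multiplication by a nonvanishing analytic function.

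For wave functions with this smaller support, the definition of the Zak transform and Poisson summation give

$$
\begin{aligned}
e^{-i\pi N/2}:&\quad\Psi_\mu(u,v)\mapsto\tfrac1{\sqrt2}e^{iuv}\textstyle\sum_{\mu'}(-1)^{\mu\mu'}\Psi_{\mu'}(-v,u),\\
e^{iq^2/2}:&\quad\Psi_\mu(u,v)\mapsto i^\mu e^{iu^2/2}\,\Psi_\mu(u,v-u),\\
e^{iq_1q_2}:&\quad\Psi_{\mu\mu'}(u,v,u',v')\mapsto(-1)^{\mu\mu'}e^{iuu'}\,\Psi_{\mu\mu'}(u,v-u',u',v'-u).
\end{aligned}
$$

The images are supported in $\{|\theta_j|\le\pi/4\}$. Each map is exactly the desired logical gate, tensored with a gauge map of the same analytic kind.

**Step 2: noise during the gates.** Call a family of functions *Gevrey-bounded* if they have a common compact support and satisfy $\|\partial^\beta\sigma\|_\infty\le C^{|\beta|+1}|\beta|!^{5/2}$. We use two standard facts [18]:

- This property is preserved by analytic changes of variables and analytic multipliers.
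- It implies $|\hat\sigma(\xi)|\le Ce^{-c|\xi|^{2/5}}$.

By Lemma 6 and the bounds on $r_j^\infty$, the kernels of $\sigma_\kappa^{\otimes k}$ are Gevrey-bounded.

As in [19], define $[\sigma]_\lambda=\sum_\beta\lambda^{|\beta|}\beta!^{-5/2}\|\partial^\beta\sigma\|_\infty$, with suprema over the product of the squares $Q$. A Gevrey-bounded family is bounded in this norm for some $\lambda_0>0$. The norm is submultiplicative by Leibniz' rule. Termwise comparison gives

$$
[\partial_i\sigma]_{\lambda'}\le C(\lambda-\lambda')^{-5/2}[\sigma]_\lambda\qquad\text{for }\lambda_0/2\le\lambda'<\lambda\le\lambda_0.
$$

Treat each of the two Hamiltonian stages in its interaction picture. There, the noise acts on the gauge kernel alone, as a differential operator $\mathcal N_t$ of order at most $d$ with uniformly analytic coefficients. For $H_c$, this follows from Step 1. For a quadratic Hamiltonian, it follows from Eq. (4), because polynomials are conjugated into polynomials of the same degree.

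Let $\sigma_0$ be the kernel at the start of the stage and define $\sigma_{j+1}(t)=\int_0^t\mathcal N_u\sigma_j(u)\,du$. These terms have zero trace and do not enlarge the support. Subdividing $[\lambda_0/2,\lambda_0]$ as in Appendix C gives

$$
[\sigma_j(t)]_{\lambda_0/2}+[\mathcal N_t\sigma_{j-1}(t)]_{\lambda_0/2}\le(K'j^{1/\alpha})^j
$$

for some constant $K'$. We truncate $\sum_j\kappa^j\sigma_j$ at order $\lfloor(eK'\kappa)^{-\alpha}\rfloor$ and apply Eq. (3).

After both stages, the output is within $Ce^{-c\kappa^{-\alpha}}$ of $G\rho_LG^\dagger\otimes\sigma'$. The kernels $\sigma'$ have trace one, are Gevrey-bounded, and are supported in $\{|\theta_j|\le\pi/4\}$.

**Step 3: relaxation.** Divide $\sigma'$ by the factors $\Omega$ and pass to the coordinates $x$. Fourier inversion gives

$$
\sigma'=\int_{\mathbb R^{4k}}\varphi(\xi)\bigotimes_{l=1}^k\sigma[e^{i\xi_l\cdot\mathbf z}]\,d\xi,\qquad|\varphi(\xi)|\le Ce^{-c|\xi|^{2/5}}.
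$$

Each factor has rank one and trace norm one, and $|e^{i\xi_l\cdot\mathbf z}|_0\le e^{C|\xi|}$. Expand the logical matrix in tensor products and apply Eq. (25) to each oscillator, for the remaining time $\kappa^{-\alpha}-3/2$. The distance to $G\rho_LG^\dagger\otimes\sigma_\kappa^{\otimes k}$ is then at most

$$
C\int e^{-c|\xi|^{2/5}}\min\big(1,e^{C|\xi|-c\kappa^{-\alpha}}\big)\,d\xi\le\Delta_0.
$$

The last inequality follows by splitting the integral at a small multiple of $\kappa^{-\alpha}$.

**Step 4: composition.** By Eq. (25), the initial idle layer replaces $\sigma_*$ by $\sigma_\kappa$ up to $\Delta_0$. In particular, $\|\sigma_\kappa\|_1\le1+\Delta_0$. We may assume $n\Delta_0\le1$, since the claims are otherwise trivial. Then $\|\sigma_\kappa\|_1^n\le e$.

Expanding in matrix units shows that each gate estimate remains valid when the qubits are entangled with others, at the cost of a factor 16. All evolutions are completely contractive. Adding the errors of at most $n(D+1)$ gates and applying $\mathcal E^{\otimes n}$ proves the first claim.

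**Step 5: photon numbers.** Let $\Pi_{>j}$ project one oscillator on more than $j$ photons. By Step 4, it suffices to consider one gate with input $\rho_L\otimes\sigma_\kappa^{\otimes k}$, or the initial idle layer. In idle layers, $T$ gates and Step 2, the approximate solutions are bounded in the space of smooth operators. Their product with $\Pi_{>j}$ thus has trace norm at most $Cj^{-2}$.

In Step 3, Lemma 6 and Eq. (24) give $\|N^l\tilde\rho_t\|_1\le(Cl^5)^l|r|_0$ for every $l\ge1$. Optimizing $l$ and using Eq. (23), we obtain for $t\le\kappa^{-\alpha}$

$$
\big\|\Pi_{>j}\mathcal T_t(\rho_L\otimes\sigma[e^{i\xi\cdot\mathbf z}])\big\|_1\le\min\Big(1,\;Ce^{C|\xi|}\big(e^{-cj^{1/5}}+e^{-c\kappa^{-\alpha}}\big)\Big).
$$

Integration against $|\varphi|$ gives at most $Ce^{-cj^{2/25}}+\Delta_0\le Cj^{-2}+\Delta_0$. ∎
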